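# Spatial adaptation via long-range total variation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a regression problem with $n$ ordered design points and convex loss functions $R_i$. Taut string methods adapt to inhomogeneous smoothness by tuning local total variation penalties to the data. We show that one fixed convex penalty suffices, namely
$$\sum_{i<j}\kappa(j-i)\,|f_j-f_i|\qquad\text{with }\kappa(q)\text{ of order }q^{-3/2}\sqrt{\log n}.$$
Every penalized fit satisfies a multiresolution criterion on all intervals. For subgaussian scores and a sufficiently large constant in $\kappa$, we prove a pointwise oracle inequality, valid also at local extremes and at the boundary. For least squares it yields an oracle inequality with leading constant one and remainder $O(k\log n)$ relative to all step functions with $k$ pieces, with no condition on the jumps. Quantile fits attain the same rate for step functions, in truncated squared loss, under a local growth condition and without moment assumptions. If the expected scores have $k$ monotone pieces, then with high probability the fit has $O(k\log(en/k))$ local extremes. Where the mean is smooth with positive derivative and the errors are i.i.d. subgaussian, the least squares fit has the limit distribution of isotonic regression.

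## 1. Introduction

Let $Y_1,\dots,Y_n$ be observed at points $x_1<\dots<x_n$, where $n\ge2$. Dümbgen and Kovac (2009) estimate a regression function by minimizing
$$\sum_{i=1}^nR_i(f_i)+\sum_{j=1}^{n-1}\lambda_j|f_{j+1}-f_j|\tag{1}$$
with convex functions $R_i$ depending on the data. We keep two cases in mind.

**Example I (means).** Here $R_i(z)=(z-Y_i)^2/2$, and the target is $f^*_i=\mathbb EY_i$. We write $\varepsilon_i=Y_i-f_i^*$.

**Example II (quantiles).** Here $R_i(z)=(z-Y_i)^+-\beta(z-Y_i)$ with $0<\beta<1$, and $f_i^*$ is a $\beta$-quantile of the distribution function $F_i$ of $Y_i$.

The difficulty with (1) is the choice of the weights. Suppose that they all equal $\lambda$ and that the noise level is $\sigma$. On a constant stretch of length $L$, at distance $d$ from its ends, the known pointwise error bound is
$$\sigma/\sqrt d+\sigma^2/\lambda+\lambda/L$$
up to logarithms. See Zhang and Chatterjee (2023) and Chatterjee (2024), and Ghoshal and Chatterjee (2026) for the pointwise theory of Example II. Thus each stretch calls for its own value $\lambda\approx\sigma\sqrt L$. Accordingly, the nearly parametric risk bounds for step functions involve conditions on the lengths of the steps and tuning that depends on the signal (Guntuboyina et al., 2020; Ortelli and van de Geer, 2021; Madrid Padilla and Chatterjee, 2022).

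Davies and Kovac (2001) and Dümbgen and Kovac (2009) therefore decrease the $\lambda_j$ locally until the residuals pass a multiresolution test. The result no longer solves one prescribed convex problem. Its accuracy is established in Theorems 7.1–7.2 of the latter paper only inside intervals where the fit is monotone, and only from one side at local extremes.

We propose to vary the weights with the lag instead of the location. The penalty is constructed from the multiresolution bound so that the test is passed automatically. With one choice of it, independent of the signal, the root mean squared error on a constant stretch is at most of order
$$\sigma/\sqrt d+\sigma\sqrt{(\log n)/L}\tag{2}$$
for all $L$ and $d$ at once. Theorem 4.1 states this for arbitrary signals and convex losses with subgaussian scores. The first term of (2) carries no logarithm, and this leads to the inequality
$$\mathbb E\|\hat f-f^*\|^2\le\min_g\big\{\|g-f^*\|^2+C\sigma^2k(g)\log n\big\}\tag{3}$$
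in Example I, where $k(g)$ is the number of constant pieces of $g$. The remainder has minimax order for $3\le k\le n^{1-\delta}$, $\delta>0$ fixed (Gao, Han and Zhang, 2020). In contrast, every deterministic choice of weights in (1) has risk at least of order $\sigma^2\sqrt n$ over signals with three pieces.

Rates of this kind are available from model selection (Birgé and Massart, 2001) and from local bandwidth selection (Lepski, 1990; Chatterjee, Goswami and Mukherjee, 2025). Soft thresholding of Haar coefficients (Donoho and Johnstone, 1994) is a convex method for Example I, but its oracle inequality gives $k\log^2n$. We know of no earlier result like (3) for a fixed convex penalty, nor of one like (2) for a fixed convex penalty and general losses.

The penalty is a discrete fractional total variation. Such functionals have been studied analytically by Caffarelli, Roquejoffre and Savin (2010), and for image denoising by Bessas (2021) and Antil et al. (2022). Our level sets are ground states of a long-range Ising chain in a random field, for which $3/2$ is the critical exponent (Aizenman and Wehr, 1990; Cassandro, Orlandi and Picco, 2009). The estimate for flipping a shortest block, used in our main proof, is adapted from Cassandro et al. (2005).

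Section 2 defines the estimator. Section 3 contains deterministic results, and Section 4 turns them into risk bounds. Proofs are given in Section 5. Our numerical constants are large and are not meant as practical recommendations.

## 2. The general setting

Write $[n]=\{1,\dots,n\}$. Intervals are intervals of integers, $\xi(B)=\sum_{j\in B}\xi_j$, and $\|\cdot\|$ is the Euclidean norm. The letters $C$ and $c$ denote positive absolute constants.

### 2.1. The target functional

We start from a bound $w:\{0,1,2,\dots\}\to[0,\infty)$ with $w(0)=0<w(1)$ and assume:

**(A.1)** $w$ is concave and nondecreasing, and $w(2\ell)\le\sqrt2\,w(\ell)$ for all $\ell$.

Define $\kappa(q):=w(q)-\{w(q-1)+w(q+1)\}/2\ge0$ for $q\ge1$, and
$$T(f):=\sum_{i=1}^nR_i(f_i)+\mathrm{Pen}(f),\qquad \mathrm{Pen}(f):=\sum_{1\le i<j\le n}\kappa(j-i)|f_j-f_i|.$$

**(A.2)** The $R_i:\mathbb R\to\mathbb R$ are convex, and $T$ attains its minimum.

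Both examples satisfy (A.2). Throughout, $\hat f$ is any minimizer of $T$, and $R_i'(t)$ means the right derivative. Three choices of $w$ are of interest.

* If $w(\ell)=2\lambda$ for $\ell\ge1$, we recover (1) with constant weights.
* The *square root bound* $w(\ell)=\lambda\sqrt\ell$ gives $\kappa(q)\sim\lambda q^{-3/2}/8$. This $\kappa$ is nonincreasing, because $\kappa(q)=-\frac12\int_{-1}^1(1-|u|)w''(q+u)\,du$.
* The *dyadic bound* interpolates $\lambda\sqrt\ell$ linearly between $\ell=0,1,2,4,8,\dots$. It satisfies (A.1) and lies between $\lambda\sqrt{\ell/2}$ and $\lambda\sqrt\ell$. Only the lags $1,2,4,\dots$ occur, so the penalty has $O(n\log n)$ terms.

In each case Pen is a total variation on a graph, so Examples I and II can be solved in polynomial time by minimum cuts (Hochbaum, 2001).

For disjoint $A,B\subset\mathbb Z$ let $K(A,B):=\sum_{i\in A,\,j\in B}\kappa(|i-j|)$. The increments of $w$ tend to zero by (A.1), so $\sum_{q\ge a}\kappa(q)=\{w(a)-w(a-1)\}/2$. Hence an interval $I$ interacts with each adjacent half-line by the amount $w(|I|)/2$, and
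$$K(I,\mathbb Z\setminus I)=w(|I|)=2\sum_{q\ge1}\kappa(q)\min(q,|I|).\tag{4}$$
For adjacent intervals $I,I'$ this gives
$$2K(I,I')=w(|I|)+w(|I'|)-w(|I|+|I'|).\tag{5}$$

### 2.2. Necessary conditions for a solution

For $t\in\mathbb R$ let $s_j=1$ if $\hat f_j>t$ and $s_j=-1$ if $\hat f_j\le t$. Put $s_j=0$ for $j\in\mathbb Z\setminus[n]$.

**Lemma 2.1** *(a) For every interval $I\subset[n]$,*
$$\sum_{i\in I}R_i'(\hat f_i)\ge-w(|I|)\quad\text{and}\quad\sum_{i\in I}R_i'(\hat f_i-)\le w(|I|).$$
*(b) For every $t\in\mathbb R$ and $B\subset[n]$,*
$$\sum_{i\in B}R_i'(t)\ \le\ \sum_{j\notin B}s_jK(B,\{j\})\quad\text{if }s=1\text{ on }B,\tag{6}$$
*and the reverse inequality holds if $s=-1$ on $B$.*

Part (a) is the multiresolution criterion (10) of Dümbgen and Kovac (2009), with bounds $\pm w$ and all intervals. It holds for all data. The two inequalities of part (b) are exchanged when $s$ and the $R_i'(t)$ change sign. We call this *sign symmetry*.

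## 3. Properties of the solution

Let $m_1,\dots,m_n$ be real functions, to be thought of as the expected scores. Define
$$\Delta(I):=\sup_{t\in\mathbb R}\Big|\sum_{j\in I}\big(R_j'(t)-m_j(t)\big)\Big|.$$
The results of this section assume that
$$\Delta(I)\le w(|I|)/100\quad\text{for all intervals }I\subset[n].\tag{7}$$

### 3.1. Bounding the solution locally

For an interval $J\subset[n]$ and $i\in J$, we measure the error of $\hat f_i$ on the scale of the scores:
$$H(i,J):=\max\Big\{0,\ \sup_{t<\hat f_i}\min_{j\in J}m_j(t),\ \sup_{t\ge\hat f_i}\min_{j\in J}\big(-m_j(t)\big)\Big\}.$$

**Example I (continued).** With $m_j(t)=t-f_j^*$ we have $\Delta(I)=|\varepsilon(I)|$. Then $H(i,J)$ is the distance from $\hat f_i$ to $[\min_Jf^*,\max_Jf^*]$.

**Example II (continued).** With $m_j=F_j-\beta$, the quantity $H(i,J)$ is the distance from $\beta$ to $[\min_JF_j(\hat f_i-),\max_JF_j(\hat f_i)]$.

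Let $d(i,J)$ be the distance from $i$ to $[n]\setminus J$, with $d(i,[n])=\infty$. An *end piece* of $J$ is a subinterval containing an endpoint of $J$. Put
$$M(i,J):=\max\Big\{\frac{\Delta(I)}{\max(|I|,d(i,J))}:I\text{ an end piece of }J\Big\}.$$

**Theorem 3.1** *Under (7), for all intervals $J\subset[n]$ and all $i\in J$,*
$$H(i,J)\le4\max\big\{w(|J|)/|J|,\ M(i,J)\big\}.$$

The noise enters this bound only through sums starting at one of the two ends of $J$. For this reason the first term of (2) has no logarithm.

### 3.2. The number of local extremes

A *local extreme* of $\hat f$ is a maximal interval of constancy, other than $[n]$, whose adjacent values are all smaller or all larger.

**Theorem 3.2** *Let $w$ be the square root bound and assume (7). Suppose that $[n]$ is partitioned into $k$ intervals, on each of which $j\mapsto m_j(t)$ is monotone for every $t$. Then $\hat f$ has at most $3k+2k\log_2(n/k)$ local extremes.*

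In Example I the hypothesis means that $f^*$ has $k$ monotone pieces. In Example II it holds if the $F_j$ are stochastically monotone on each piece. We do not claim that $\hat f$ minimizes the number of local extremes.

### 3.3. A link to monotone regression

Theorem 2.4 of Dümbgen and Kovac (2009) identifies a taut string locally with an isotonic fit. An approximate version survives the long-range interactions.

**Theorem 3.3** *In Example I, let $w$ be the square root bound and assume (7). Let $P_1,\dots,P_5\subset[n]$ be consecutive intervals of length $D$ on whose union $f^*$ is nondecreasing. Let $\check f$ be the isotonic least squares fit to the data on $P_2\cup P_3\cup P_4$. Then $|\hat f_i-\check f_i|\le w(D)/D$ for each $i\in P_3$ such that*
$$\max_{P_1\cup P_2}\hat f<\hat f_i<\min_{P_4\cup P_5}\hat f.$$

## 4. Risk bounds

From now on $m_j(t)=\mathbb ER_j'(t)$. We use the following conditions.

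**(C.1)** There is $\sigma>0$ such that $\mathbb P\big(\Delta(I)^2>2\sigma^2|I|x\big)\le2e^{-x}$ for all intervals $I\subset[n]$ and all $x\ge0$.

**(C.2)** For some $\tau\ge350$ and all $\ell$, $\ \tau\sigma\sqrt{\ell\log n}\le w(\ell)\le2\tau\sigma\sqrt{\ell\log n}$.

The square root and dyadic bounds with $\lambda=2\tau\sigma\sqrt{\log n}$ satisfy (C.2).

Condition (C.1) does not require independence. In Example I it holds, for instance, for independent errors with $\mathbb Ee^{u\varepsilon_i}\le e^{\sigma^2u^2/2}$. In Example II it holds for arbitrary independent $Y_i$ with an absolute constant $\sigma$. Indeed, Bretagnolle's inequality (Shorack and Wellner, 1986, Chapter 25) gives $\mathbb P(\Delta(I)>u\sqrt{|I|})\le Ce^{-2u^2}$, and the factor $C$ can be absorbed into $\sigma$. For quantiles the penalty thus depends on $n$ only.

There are at most $n^2$ intervals, and $350^2/20000>6$. So (C.1–2) imply
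$$\mathbb P\big(\text{(7) fails}\big)\le2n^{-4}.\tag{8}$$

**Theorem 4.1** *Under (C.1–2), for all intervals $J\subset[n]$ and all $i\in J$,*
$$\mathbb EH(i,J)^2\le C\sigma^2\Big(\frac1{d(i,J)}+\frac{\tau^2\log n}{|J|}\Big).$$

**Theorem 4.2** *In Example I, under (C.1–2), for every $f^*\in\mathbb R^n$,*
$$\mathbb E\|\hat f-f^*\|^2\le\min_{g\in\mathbb R^n}\big\{\|g-f^*\|^2+C\tau^2\sigma^2k(g)\log n\big\}.$$

For general losses we pass from scores to fitted values with a growth condition.

**(C.3)** There are $c_o>0$ and $u_o\in(0,\infty]$ such that $\pm m_j(f_j^*\pm u)\ge c_o\min(u,u_o)$ for all $j$ and $u>0$.

In Example I this holds with $c_o=1$ and $u_o=\infty$. In Example II it holds if each $Y_j$ has a density which is at least $c_o$ within distance $u_o$ of $f_j^*$. Write $e_i:=\min(|\hat f_i-f_i^*|,u_o)$ and $\sigma_*:=\sigma/c_o$.

**Corollary 4.3** *Assume (C.1–3).*

*(a) If $f^*$ has $k$ constant pieces, then $\sum_i\mathbb Ee_i^2\le C\tau^2\sigma_*^2k\log n$.*

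*(b) If $f^*$ has $k$ monotone pieces and total variation $V$, then*
$$\sum_i\mathbb Ee_i^2\le C(\sigma_*^2V)^{2/3}n^{1/3}+C\tau^2\sigma_*^2k\log^2n.$$

*(c) With probability at least $1-2n^{-4}$, simultaneously for all $i\in[n]$,*
$$e_i\le\min_{r\in[n]}\Big\{\max_{j\in[n]:\,|j-i|<r}|f_j^*-f_i^*|+8\tau\sigma_*\sqrt{\frac{\log n}r}\Big\}.$$

The leading term in (b) is the risk of isotonic regression (Zhang, 2002), although the turning points are unknown.

To illustrate (c), let $f_i^*=f_*(i/n)$. At a design point $x$ with $|f_*(y)-f_*(x)|=O(|y-x|^\gamma)$, the error is $O\big((n^{-1}\log n)^{\gamma/(2\gamma+1)}\big)$. No monotonicity of the fit is needed, and boundary points are included. At a quadratic extremum we obtain the exponent $2/5$ of Theorem 7.2 in Dümbgen and Kovac (2009), now as a two-sided bound at the point itself.

**Corollary 4.4** *In Example I let $f_i^*=f_*(i/n)$, with i.i.d. subgaussian errors of variance $\sigma_o^2>0$. Let $w$ be a square root bound satisfying (C.2) with fixed $\tau$. Suppose that $f_*$ is continuously differentiable near $x\in(0,1)$ and $f_*'(x)>0$. Then*
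$$n^{1/3}\big(\hat f_{\lfloor nx\rfloor}-f_*(x)\big)\ \to_{\mathcal L}\ \big(4\sigma_o^2f_*'(x)\big)^{1/3}\operatorname*{argmin}_{u\in\mathbb R}\{W(u)+u^2\},$$
*where $W$ is two-sided Brownian motion.*

Finally, fixed pairwise penalties need long lags to achieve (3).

**Theorem 4.5** *In Example I with independent $\mathcal N(0,\sigma^2)$ errors, replace Pen by $\sum_{0<j-i\le D}\kappa_{ij}|f_j-f_i|$, with an integer $D\ge1$ and any deterministic $\kappa_{ij}\ge0$. Then*
$$\sup_{f^*:\,k(f^*)\le3}\mathbb E\|\hat f-f^*\|^2\ge c\,\sigma^2\sqrt n/D.$$

## 5. Proofs

**Proof of Lemma 2.1.** The derivatives of $T$ at $\hat f$ in the directions $\pm1_I$ are nonnegative. Those of Pen are at most $K(I,[n]\setminus I)\le w(|I|)$. This gives (a).

If $s=1$ on $B$, use the direction $-1_B$. A pair $i\in B$, $j\in[n]\setminus B$ contributes exactly $-\kappa(|i-j|)$ if $s_j=-1$, and at most $\kappa(|i-j|)$ otherwise. Since $R_i'(t)\le R_i'(\hat f_i-)$ on $B$, we obtain (6). If $s=-1$ on $B$, use the direction $1_B$ and $R_i'(t)\ge R_i'(\hat f_i)$. □

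**Proof of Theorem 3.1.** Put $L=|J|$. We use only Lemma 2.1(b). By sign symmetry it therefore suffices to consider $t<\hat f_i$ with
$$h:=\min_{j\in J}m_j(t)>4w(L)/L$$
and to show that $h\le4M(i,J)$. Let $\xi_j=R_j'(t)-m_j(t)$, so that $R_j'(t)\ge h+\xi_j$ on $J$.

*Step 1: a comparison problem.* Let $\Omega\supset[n]$ be the interval obtained by extending $J$ to $-\infty$ if $1\notin J$, and to $+\infty$ if $n\notin J$. For $S\subset J$ define
$$\Pi(S):=K(S,\Omega\setminus S),\qquad G(S):=\Pi(S)-h|S|-\xi(S).$$
Let $S_0=\{j\in J:\hat f_j\le t\}$. For $B\subset J\setminus S_0$, inequality (6) yields
$$h|B|+\xi(B)\le K\big(B,\Omega\setminus(S_0\cup B)\big)-K(B,S_0)=\Pi(S_0\cup B)-\Pi(S_0).$$
That is, $G(S_0\cup B)\ge G(S_0)$.

Now let $S$ be a minimizer of $G$ of smallest cardinality. Cut functions are submodular, so
$$G(S\cap S_0)\le G(S)+G(S_0)-G(S\cup S_0)\le G(S).$$
Hence $S\subset S_0$. In particular $i\notin S$, and $N:=|J\setminus S|\ge1$.

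*Step 2: comparison with $J$.* Fix a lag $q$. The pairs $\{j,j+q\}\subset\Omega$ form one path for each residue class modulo $q$. Let $b\le2$ be the number of unbounded ends of $\Omega$. A path meeting $J$ is cut exactly $b$ times by $J$. If it meets $S$, it is cut at least $b$ times by $S$.

Each path meeting $J$ has at least $\max(1,\lfloor L/q\rfloor)\ge L/\{2\min(q,L)\}$ points in $J$. So at most $2N\min(q,L)/L$ paths meet $J$ and miss $S$. By (4),
$$\Pi(J)-\Pi(S)\le\frac{4N}L\sum_q\kappa(q)\min(q,L)=\frac{2Nw(L)}L\le\frac{hN}2.$$
Together with $G(S)\le G(J)$ this gives
$$\xi(J\setminus S)\le-hN/2.\tag{9}$$

*Step 3: there is no finite gap.* Call the maximal intervals of $S$ and of $\Omega\setminus S$ *blocks*, and call the latter *gaps*. Every finite block lies in $J$.

Suppose that a finite gap exists. It is not all of $\Omega$, since otherwise (9) and (7) would give $hL/2\le w(L)/100$. Let $B$ be a shortest finite block of either kind, and let $\ell=|B|$. Then $B$ has at least one adjacent block, and each adjacent block has length at least $\ell$.

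Consider a side of $B$ with an adjacent block. By (5), $B$ interacts with the nearest $\ell$ points on that side by the amount $w(\ell)-w(2\ell)/2$. Its interaction with all further points on that side is at most $\{w(2\ell)-w(\ell)\}/2$. Switching the membership of $B$ therefore reduces $\Pi$ by at least
$$\tfrac32w(\ell)-w(2\ell)\ge\big(\tfrac32-\sqrt2\big)w(\ell)>0.085\,w(\ell).$$
Moreover $|\xi(B)|\le0.01\,w(\ell)$. If $B$ were a gap, adding it to $S$ would thus reduce $G$. So $B\subset S$, and since removing $B$ cannot reduce $G$, we have $h\ell\ge0.075\,w(\ell)$. As $w(x)/x$ is nonincreasing,
$$w(x)\le hx/0.075\quad\text{for all }x\ge\ell.$$

The set $J\setminus S$ consists of finite gaps, each of length at least $\ell$, and of at most two further intervals, each of length at most $N$. Since $N\ge\ell$, it follows from (7) that
$$|\xi(J\setminus S)|\le0.01\cdot3hN/0.075=0.4\,hN.$$
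This contradicts (9).

*Step 4.* By Step 3, $J\setminus S$ is the disjoint union of at most two end pieces of $J$, each adjacent to $[n]\setminus J$. One of them contains $i$, so $N\ge d(i,J)$. By (9) one of them, say $I$, satisfies $\Delta(I)\ge hN/4$. Since also $N\ge|I|$, we conclude that $h\le4M(i,J)$. □

Theorems 3.2 and 3.3 rest on the following lemma.

**Lemma 5.1** *Let $w$ be the square root bound, assume (7), and fix $t$. Let $m_j(t)$ be monotone in $j$ on an interval $P\subset[n]$. Then $P$ contains no consecutive intervals $B_-,B,B_+$ with $|B_\pm|=\lceil|B|/2\rceil$ such that $s$ has one sign on $B$ and the opposite sign on $B_-\cup B_+$.*

**Proof of Lemma 5.1.** Suppose that it does. By sign symmetry and reflection we may assume that $s=1$ on $B$ and that $m_j(t)$ is nonincreasing on $P$. Put $\ell=|B|$, $r=|B_\pm|$ and $x=r/\ell\in[1/2,1]$. Then (7) implies
$$\Gamma:=\frac1\ell\sum_{j\in B}R_j'(t)-\frac1r\sum_{j\in B_+}R_j'(t)\ \ge\ -0.03\,\frac{w(\ell)}\ell.\tag{10}$$

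Let $s^\circ:\mathbb Z\to\{\pm1\}$ equal $1$ up to the right end of $B$ and $-1$ afterwards. An interval interacts equally with its two sides, so the right side of (6) with $s^\circ$ in place of $s$ vanishes for both $B$ and $B_+$. Since $s=s^\circ$ on $B\cup B_+$, Lemma 2.1(b) gives
$$\Gamma\le\sum_{j\notin B\cup B_+}(s_j-s_j^\circ)\Big(\frac{K(B,\{j\})}\ell-\frac{K(B_+,\{j\})}r\Big).$$
Every summand is nonpositive, because $\kappa$ is nonincreasing. Keeping those with $j\in B_-$, we get
$$\Gamma\le-2K(B_-,B)/\ell+2K(B_-,B_+)/r.$$
By (5),
$$2K(B_-,B)=\big(\sqrt x+1-\sqrt{1+x}\big)w(\ell)\ge0.48\,w(\ell),$$
$$2K(B_-,B_+)=2w(\ell+r)-w(\ell)-w(\ell+2r)\le r^2|w''(\ell)|=x^2w(\ell)/4.$$
Thus $\Gamma\le-0.23\,w(\ell)/\ell$, which contradicts (10). □

**Proof of Theorem 3.2.** Let $B_1,\dots,B_p$ be the local extremes contained in one piece $P$, from left to right. They alternate between maxima and minima, and $\hat f$ is monotone from each to the next.

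If $1<u<p$, then $B_{u-1}$ or $B_{u+1}$ has length less than $|B_u|/2$. Otherwise some level $t$ would separate the value on $B_u$ from the $\lceil|B_u|/2\rceil$ nearest values on either side, contrary to Lemma 5.1.

If $|B_{u+1}|<|B_u|/2$ and $u+1<p$, the short neighbour of $B_{u+1}$ must be $B_{u+2}$, and so on. The same holds to the left. Hence $|B_u|>2^{\min(u-1,\,p-u)}$. Taking $u=\lceil p/2\rceil$ if $p\ge3$, we find $p\le2+2\log_2|P|$.

At most $k-1$ local extremes are not contained in a single piece. Summing over the pieces and applying Jensen's inequality completes the proof. □

**Proof of Theorem 3.3.** Let $P=P_1\cup\dots\cup P_5$ and $Q=P_2\cup P_3\cup P_4$. Take $t\le\hat f_i$ so close to $\hat f_i$ that $s=-1$ on $P_1\cup P_2$ and $s=1$ on $P_4\cup P_5$.

If $s$ had more than one sign change in $P$, a shortest interior run of equal signs would contradict Lemma 5.1. So there is an index $a$ with $a-1,a\in Q$ such that $s$ agrees on $P$ with $s_j^\circ:=2\cdot1\{j\ge a\}-1$.

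Let $B\subset Q$ be an interval which starts at $a$ or ends at $a-1$. The right side of (6) vanishes for $s^\circ$. The difference $s-s^\circ$ lies in $[0,2]$ to the left of $P$ and in $[-2,0]$ to its right. Therefore
$$\Big|\sum_{j\notin B}s_jK(B,\{j\})\Big|\le2|B|\sum_{q>D}\kappa(q)\le|B|\delta,\qquad\delta:=w(D)/D.$$
By Lemma 2.1(b), the mean of $Y$ over $B$ is at least $t-\delta$ if $B$ starts at $a$, and at most $t+\delta$ if $B$ ends at $a-1$. The max-min and min-max formulae for isotonic regression give $\check f_a\ge t-\delta$ and $\check f_{a-1}\le t+\delta$.

For $t=\hat f_i$ we have $i<a$, so $\check f_i\le\hat f_i+\delta$. For $t<\hat f_i$ we have $i\ge a$, and letting $t\uparrow\hat f_i$ gives $\check f_i\ge\hat f_i-\delta$. □

**Proof of Theorem 4.1.** Define
$$\Xi(i,J):=\begin{cases}4\max\{w(|J|)/|J|,\,M(i,J)\}&\text{if (7) holds},\\ w(1)+\Delta(\{i\})&\text{otherwise.}\end{cases}$$
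By Theorem 3.1, and by Lemma 2.1(a) with $I=\{i\}$, we always have $H(i,J)\le\Xi(i,J)$. We prove the asserted bound for $\Xi$. Below, $\|\cdot\|_4$ is the norm of $L^4(\mathbb P)$.

Condition (C.1) gives $\mathbb E\Delta(I)^4\le C\sigma^4|I|^2$. Every subinterval of an interval $J'$ is a disjoint union of dyadic subintervals of $J'$, with at most two of each length. There are at most $|J'|2^{-p}$ dyadic subintervals of length $2^p$. Since $\Delta$ is subadditive,
$$\Big\|\max_{I\subset J'}\Delta(I)\Big\|_4\le C\sigma\sum_{p\ge0:\,2^p\le|J'|}(|J'|2^p)^{1/4}\le C\sigma|J'|^{1/2}.$$

If $d=d(i,J)$ is infinite, then $M(i,J)=0$. Otherwise apply the last bound to the end pieces of $J$ of lengths $\min(2^pd,|J|)$, $p\ge0$. This yields
$$\|M(i,J)\|_4\le\sum_{p\ge0}\frac{C\sigma(2^pd)^{1/2}}{2^{p-1}d}\le\frac{C\sigma}{\sqrt d}.$$
By (C.2), $w(|J|)^2/|J|^2\le4\tau^2\sigma^2(\log n)/|J|$. By (8) and the Cauchy–Schwarz inequality, the event that (7) fails contributes at most $C\tau^2\sigma^2n^{-2}\log n$ to $\mathbb E\,\Xi^2$. □

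We record a consequence. Let $[n]$ be partitioned into $k$ intervals, and let $J(i)$ be the one containing $i$. Since $\sum_{i\in J}1/d(i,J)\le2\log(en)$ for each interval $J$,
$$\sum_{i=1}^n\mathbb E\,\Xi(i,J(i))^2\le C\tau^2\sigma^2k\log n.\tag{11}$$

**Proof of Theorem 4.2.** We bound the distance from $\varepsilon$ to a subdifferential, a device used by Oymak and Hassibi (2016); see also Bellec (2018). Fix $g$, and let $J(i)$ be the constant piece of $g$ containing $i$.

For $a>0$ let $\hat g$ be the fit to the artificial data $ag+\varepsilon$. By Lemma 2.1(a), $|\hat g_i-ag_i-\varepsilon_i|\le w(1)$. So we may choose $a$, depending on $\varepsilon$, such that $g_i<g_j$ implies $\hat g_i<\hat g_j$. Comparing subdifferentials term by term then gives $\partial\mathrm{Pen}(\hat g)\subset\partial\mathrm{Pen}(g)$. With $z:=\hat g-ag$, optimality of $\hat g$ yields
$$\varepsilon-z\in\partial\mathrm{Pen}(g).$$
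The inequality $H\le\Xi$ is deterministic, and $\Xi$ depends on the data only through $\varepsilon$. Applied to the signal $ag$, it gives $|z_i|\le\Xi(i,J(i))$.

Since $Y-\hat f\in\partial\mathrm{Pen}(\hat f)$ and subdifferentials are monotone,
$$\langle\hat f-f^*,\hat f-g\rangle\le\langle z,\hat f-g\rangle.$$
Twice the left side equals $\|\hat f-f^*\|^2+\|\hat f-g\|^2-\|g-f^*\|^2$. Twice the right side is at most $\|z\|^2+\|\hat f-g\|^2$. Consequently,
$$\|\hat f-f^*\|^2\le\|g-f^*\|^2+\sum_i\Xi(i,J(i))^2,$$
and (11) finishes the proof. □

**Proof of Corollary 4.3.** By (C.3),
$$\min\Big\{u_o,\ \mathrm{dist}\big(\hat f_i,[\min_Jf^*,\max_Jf^*]\big)\Big\}\le H(i,J)/c_o.\tag{12}$$
Part (a) follows from (11) and (12).

For (c), take $J=\{j\in[n]:|j-i|<r\}$. Then $|J|\ge r$ and $d(i,J)\ge r$. Under (7) we thus have $M(i,J)\le w(r)/r$, and Theorem 3.1 gives $H(i,J)\le4w(r)/r$. Now use (8), (12) and (C.2).

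For (b), we treat the positive parts of the errors; the negative parts are symmetric. Let $i$ lie in a piece $\{a,\dots,b\}$ on which $f^*$ is nondecreasing, and define
$$D_i(r):=f^*_{\min(i+r-1,\,b)}-f_i^*,\qquad v_i:=\inf_{r\ge1}\max\{D_i(r),\sigma_*/\sqrt r\}.$$
On nonincreasing pieces use the reflected definitions. Apply Theorem 4.1 and (12) with $J=\{a,\dots,\min(i+r-1,b)\}$, and optimize over $r$. This gives
$$\mathbb E\min\{(\hat f_i-f_i^*)^+,u_o\}^2\le Cv_i^2+C\tau^2\sigma_*^2\log n\,\Big(\frac1{i-a+1}+\frac1{b-i+1}\Big).$$
The second terms sum to at most $C\tau^2\sigma_*^2k\log^2n$.

For the first terms, note that $\sum_iD_i(r)\le(r-1)V$. If $v_i>u$, then $D_i(r)>u$ for $r=\lceil\sigma_*^2/u^2\rceil$. This happens for at most $\sigma_*^2V/u^3$ indices $i$. Hence
$$\sum_iv_i^2\le\int_0^\infty2u\min\big(n,\sigma_*^2V/u^3\big)\,du=3(\sigma_*^2V)^{2/3}n^{1/3}.\qquad\square$$

**Proof of Corollary 4.4.** Center $P_1,\dots,P_5$ at $i=\lfloor nx\rfloor$, with $D=\lfloor\delta n\rfloor$. Choose $\delta>0$ so small that $f_*'$ is continuous and positive on $[x-3\delta,x+3\delta]\subset(0,1)$.

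By Corollary 4.3(c), $\hat f$ is uniformly consistent on $P_1\cup\dots\cup P_5$. So the hypotheses of Theorem 3.3 hold with probability tending to one, and
$$\hat f_i-\check f_i=O_p\big(\sqrt{(\log n)/n}\big)=o_p(n^{-1/3}).$$
For the isotonic fit $\check f_i$, the stated limit is the classical theorem of Brunk; see Wright (1981). □

**Proof of Theorem 4.5.** By scaling let $\sigma=1$. Denote the supremum by $Q$, assumed finite. Let $p_i$ be the total weight of the pairs containing $i$. As in Lemma 2.1(a), $|\hat f_i-Y_i|\le p_i$.

Take $f^*=a1_{\{i\}}$ and let $a\to\infty$. Eventually $\hat f_i$ is the strict maximum of $\hat f$, and then $\hat f_i=Y_i-p_i$. Fatou's lemma gives $Q\ge1+p_i^2$ for every $i$.

Now take $f^*=0$. At most $2D$ points of an interval $I$ interact with its complement, so $|\hat f(I)-\varepsilon(I)|\le2D\sqrt Q$. If $|I|=\ell:=\lceil4D^2Q\rceil\le5D^2Q$, it follows that
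$$\sum_{j\in I}\hat f_j^2\ge\frac{\hat f(I)^2}\ell\ge\Big\{\big(|\varepsilon(I)|/\sqrt\ell-1\big)^+\Big\}^2.$$
The expectation of the right side is a positive absolute constant. Summing over disjoint intervals gives $Q\ge c\lfloor n/\ell\rfloor$. Since also $Q\ge1$, we obtain $Q\ge cn/(D^2Q)$, which is the claim. □

## References

Aizenman, M. and Wehr, J. (1990). Rounding effects of quenched randomness on first-order phase transitions. *Comm. Math. Phys.* 130.

Antil, H., Díaz, H., Jing, T. and Schikorra, A. (2022). Nonlocal bounded variations with applications. arXiv:2208.11746.

Bellec, P. C. (2018). Sharp oracle inequalities for least squares estimators in shape restricted regression. *Ann. Statist.* 46.

Bessas, K. (2021). Fractional total variation denoising model with $L^1$ fidelity. arXiv:2108.00450.

Birgé, L. and Massart, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.* 3.

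Caffarelli, L., Roquejoffre, J.-M. and Savin, O. (2010). Nonlocal minimal surfaces. *Comm. Pure Appl. Math.* 63.

Cassandro, M., Ferrari, P. A., Merola, I. and Presutti, E. (2005). Geometry of contours and Peierls estimates in $d=1$ Ising models with long range interactions. *J. Math. Phys.* 46.

Cassandro, M., Orlandi, E. and Picco, P. (2009). Phase transition in the 1d random field Ising model with long range interaction. *Comm. Math. Phys.* 288.

Chatterjee, S. (2024). Minmax trend filtering. arXiv:2410.03041.

Chatterjee, S., Goswami, S. and Mukherjee, S. S. (2025). A new approach to locally adaptive polynomial regression. arXiv:2412.19802.

Davies, P. L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution. *Ann. Statist.* 29.

Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* 81.

Dümbgen, L. and Kovac, A. (2009). Extensions of smoothing via taut strings. *Electron. J. Stat.* 3.

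Gao, C., Han, F. and Zhang, C.-H. (2020). On estimation of isotonic piecewise constant signals. *Ann. Statist.* 48.

Ghoshal, D. and Chatterjee, S. (2026). An exact pointwise characterization for total variation denoising in quantile regression. arXiv:2605.01237.

Guntuboyina, A., Lieu, D., Chatterjee, S. and Sen, B. (2020). Adaptive risk bounds in univariate total variation denoising and trend filtering. *Ann. Statist.* 48.

Hochbaum, D. S. (2001). An efficient algorithm for image segmentation, Markov random fields and related problems. *J. ACM* 48.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35.

Madrid Padilla, O. H. and Chatterjee, S. (2022). Risk bounds for quantile trend filtering. *Biometrika* 109.

Ortelli, F. and van de Geer, S. (2021). Prediction bounds for higher order total variation regularized least squares. *Ann. Statist.* 49.

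Oymak, S. and Hassibi, B. (2016). Sharp MSE bounds for proximal denoising. *Found. Comput. Math.* 16.

Shorack, G. R. and Wellner, J. A. (1986). *Empirical Processes with Applications to Statistics.* Wiley.

Wright, F. T. (1981). The asymptotic behavior of monotone regression estimates. *Ann. Statist.* 9.

Zhang, C.-H. (2002). Risk bounds in isotonic regression. *Ann. Statist.* 30.

Zhang, T. and Chatterjee, S. (2023). Element-wise estimation error of generalized fused lasso. *Bernoulli* 29.
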